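# The Fastest Transformation of the Objective Function in Sequentially Adaptive Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequentially adaptive Bayesian learning (SABL) algorithm maximizes an objective function by power tempering, choosing each power to meet a target for relative effective sample size. A monotone transformation of the objective preserves the solution but changes the number of cycles. This paper determines how fast a transformation can make the algorithm converge. It takes the number of particles to be infinite, and the loss to be bounded with lower contour sets of polynomially decaying probability. The best order of convergence per cycle is exactly $2$ in probability and exactly $2^{1/4}$ in mean. The first falls to $\sqrt2$ if the Boltzmann kernel must be integrable at every power. These constants depend on neither the dimension nor the target, and the trade-off between the two orders has a closed form. For the logarithmic transformation of an analytic system of equations the power has a finite limit, and the order in probability comes from a root discarded in the original analysis of SABL. The gains are in cycles only: near a regular solution, well-conditioned Gaussian Metropolis steps pay for them in relaxation time.

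## 1 Introduction

Durham and Geweke (2015), hereafter DG, solve optimization problems by moving particles through Boltzmann distributions of increasing power. Their Proposition 5 shows that at a regular mode the power grows geometrically, so that each cycle adds a fixed number of correct digits. In their Section 5.1 they remark that a system of equations $e(x)=0$ can be treated by maximizing any increasing transformation of $-e'e$, and they mention both $-e'e$ and $-\log(e'e)$. These objectives have the same contours, but they lead to very different sequences of powers. Which transformation is fastest, and how fast is it?

Under the conditions of Section 2 the question has an exact answer. The number of correct digits in a typical particle can grow by a factor of 2 per cycle, as in Newton's method, and no faster. If the Boltzmann kernel must be integrable at all powers, as DG require, the best factor is $\sqrt2$. If accuracy is measured by expected loss, the best factor is $2^{1/4}$. The last two constants arise because the power increase ratio can rise abruptly but can fall by only about half in one cycle. A transformation must make this ratio collapse in order to gain depth, and make it recover in order to dispose of the particles left behind.

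Earlier work on the length of tempering schedules holds the objective fixed. Chopin et al. (2024) obtain geometric schedules for Gaussian targets, and Le Fay et al. (2026) for smooth log-concave targets. Štefankovič et al. (2009) study the same criterion for discrete partition functions. They show that the worst-case length is, up to logarithmic factors, the square root of the log partition function. We share their use of the convexity of that function, but study the best case. Gelman and Meng (1998) and Syed et al. (2021) shorten paths by leaving the tempering family altogether. Transformations of the objective have been used to accelerate single Markov chains (Azencott, 1992; Catoni, 1998), and Benaïm and Miclo (2024) find the critical power of Section 3, in the regular case, for a related diffusion. We know of no earlier determination of the best order for adaptive tempering. The final step of our upper bound adapts the standard argument for the constant 4 in the scheduling of contract algorithms (Russell and Zilberstein, 1991; Zilberstein et al., 2003).

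Section 2 states the problem and Section 3 treats the logarithmic transformation. Section 4 finds the best orders. Section 5 bounds their cost in the mutation phase. Section 6 contains the proofs.

## 2 The SABL algorithm with a transformed objective

### 2.1 The problem

Let $P_0$ be the initial distribution on $X\subseteq\mathbb R^k$, with density $p^{(0)}$ and expectation $E_0$. The *loss* $q(x)\ge 0$ is $e(x)'e(x)$ for a system of equations, or the shortfall of an objective function from its maximum. Write $F(t)=P_0(q<t)$. The following condition is maintained throughout.

**Condition 1** *Polynomial contour sets:*

*(a) The loss $q$ is measurable and bounded;*

*(b) There exist $0<\lambda_1\le\lambda_2$ such that $t^{\lambda_2}\le F(t)\le t^{\lambda_1}$ for all sufficiently small $t>0$.*

A *transformation* is a nonincreasing function $\phi:(0,\infty)\to\mathbb R$, not constant on any interval $(0,t)$, for which
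$$Z(r)=E_0\exp[r\phi(q)]$$
is finite for some $r>0$. The objective function is $h=\phi(q)$. The *critical power* is $r_c=\sup\{r:Z(r)<\infty\}$, and DG's Condition 1(c) is the requirement $r_c=\infty$. For $0\le r<r_c$ the Boltzmann distribution $\pi_r$ has density $p^{(0)}\exp(rh)/Z(r)$.

### 2.2 The correction (C) phase

As in DG's Proposition 5, sample averages over particles are replaced by expectations. No result in this paper concerns a finite number of particles. The relative effective sample size of a step from $r$ to $r'>r$ is then
$$RESS(r,r')=\frac{Z(r')^2}{Z(r)\,Z(2r'-r)},\tag{1}$$
interpreted as zero if $Z(2r'-r)=\infty$.

Fix a target $\eta\in(0,1)$ and call a step *admissible* if $RESS\ge\eta$. Set $r_0=0$ and let $r_\ell$ be the largest power that can be reached from $r_{\ell-1}$ by an admissible step. Lemma 1 in Section 6 shows that $r_\ell$ is well defined, that it increases to $r_c$, and that no sequence of admissible steps gets ahead of it. The *power increase ratio* is $\rho_\ell=(r_\ell-r_{\ell-1})/r_{\ell-1}$, with $\rho_1=\infty$.

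### 2.3 Orders of convergence

Let $\tilde x_\ell\sim\pi_{r_\ell}$ be a particle at the end of cycle $\ell$.

1. The *order in probability* $\omega_P$ is the supremum of those $w>1$ for which $P[q(\tilde x_\ell)\le\exp(-w^\ell)]\to1$.
2. The *order in mean* $\omega_M$ is the supremum of those $w>1$ for which $E\,q(\tilde x_\ell)\le\exp(-w^\ell)$ for all large $\ell$.

An order is 1 if no such $w$ exists. At a unique regular solution $x^*$ the loss is comparable to $\|x-x^*\|^2$, and $\omega_M$ is the order of the mean square error of a particle.

## 3 The logarithmic transformation

For the second of DG's two objectives we use a sharper form of Condition 1(b).

**Condition 2** *For some $C_0>0$, $\lambda>0$ and integer $m\ge1$, $F(t)\sim C_0\,t^\lambda[\log(1/t)]^{m-1}$ as $t\to0$.*

This holds if $X$ is a compact box, $p^{(0)}$ is smooth and positive, and $q=e'e$ where $e$ is real analytic near $X$, has a zero in $X$ and is not identically zero (Watanabe, 2009, Section 7.1). For $k$ equations in $k$ unknowns whose roots are all interior and nonsingular, $\lambda=k/2$ and $m=1$.

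**Proposition 1** *Convergence at a finite power. Given Conditions 1 and 2, let $\phi(t)=-\log t$ and $\omega=1+(1-\eta^{1/m})^{1/2}$. Then*

*(a) $r_\ell\to\lambda$ and $(\lambda-r_\ell)/(\lambda-r_{\ell-1})\to1/\omega$;*

*(b) $(\lambda-r_\ell)\log[1/q(\tilde x_\ell)]$ converges in distribution to the gamma distribution with shape $m$ and scale 1;*

*(c) $E\,q(\tilde x_\ell)/E\,q(\tilde x_{\ell-1})\to\omega^{-m}$.*

*In particular $\omega_P=\omega$ and $\omega_M=1$.*

**Proof.** See Section 6. ■

The proof of DG's Proposition 5 ends with the quadratic $(1+\rho)^2=\eta^{-2/k}(1+2\rho)$ and discards its negative root. With $2m$ in place of $k$, that root is $1/\omega-1$. Thus the two roots describe DG's two transformations.

With nonsingular roots and the default target $\eta=0.5$, the power never passes $k/2$, yet the particles converge with order $1.707$ in every dimension. The expected loss converges only linearly, because a fraction of the particles of order $(\lambda-r_\ell)^m$ remains far from the solution.

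## 4 The best orders of convergence

### 4.1 What the power increase ratios reveal

Define
$$z_\ell=\log_2\left(1+\frac1{2\rho_\ell}\right),\qquad \bar z_n=\max_{\ell\le n}z_\ell,\qquad d_n=\max_{a\le b\le n}(z_a-z_b).$$
Thus $\bar z_n$ measures the deepest collapse of the power increase ratio up to cycle $n$, and $d_n$ measures its largest recovery.

**Proposition 2** *Bounds on accuracy. Given Condition 1, for every transformation $z_1=0$ and $0\le z_{\ell+1}\le z_\ell+1$. There is a constant $C$, not depending on the transformation, such that for all $n\ge1$*
$$E\log^+[1/q(\tilde x_n)]\le Cn\,2^{\bar z_n},\qquad \log[1/E\,q(\tilde x_n)]\le Cn^2\,2^{d_n}.\tag{2}$$

**Proof.** See Section 6. ■

If $\rho_\ell$ has a positive limit, as in DG's Proposition 5, then $z_\ell$ is bounded and both orders are 1. Under the logarithmic transformation $z_\ell$ climbs steadily, which serves $\omega_P$ but not $\omega_M$. An order in mean above 1 requires repeated climbs and drops, and every drop gives up height that takes time to regain.

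### 4.2 The attainable orders

Define the continuous, nonincreasing function
$$f(\alpha)=\begin{cases}1/4,&0\le\alpha\le1/3,\\[2pt] \alpha(1-2\alpha)/(1-\alpha)^2,&1/3\le\alpha\le(3-\sqrt5)/2,\\[2pt] (1-\sqrt\alpha)/(1+\sqrt\alpha),&(3-\sqrt5)/2\le\alpha\le1.\end{cases}$$
The main result is the following.

**Proposition 3** *The frontier of orders. Given Condition 1 and any target $\eta\in(0,1)$,*

*(a) Every transformation satisfies $\omega_P\le2$ and $\log_2\omega_M\le f(\log_2\omega_P)$;*

*(b) For every $\alpha\in[0,1]$ there is a continuous, strictly decreasing transformation with $\omega_P\ge2^\alpha$ and $\omega_M\ge2^{f(\alpha)}$.*

*In particular the largest value of $\omega_P$ is $2$ and the largest value of $\omega_M$ is $2^{1/4}$.*

**Proof.** See Section 6. ■

The two maxima are incompatible, since $\omega_P=2$ forces $\omega_M=1$. DG's integrability condition lowers the first and leaves the second unchanged.

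**Proposition 4** *Kernels integrable at all powers. Given Condition 1, every transformation with $r_c=\infty$ satisfies $\omega_P\le\sqrt2$. There is a bounded, continuous, strictly decreasing transformation with $\omega_P=\sqrt2$, and another with $\omega_M=2^{1/4}$.*

**Proof.** See Section 6. ■

The constant $2^{1/4}$ is the price of keeping the objective fixed. To see this, take $\eta'\in(\eta,1)$, a transformation with $\omega_P=2$ at target $\eta'$, and any $w\in(1,2)$. For large $\ell$ condition $\pi_{r_\ell}$ on $A_\ell=\{q\le\exp(-w^\ell)\}$. Since the sets $A_\ell$ decrease, the relative effective sample size of the step into cycle $\ell$ is at least $\eta'\pi_{r_\ell}(A_\ell)^2$, which eventually exceeds $\eta$. The modified path has order at least $w$ with certainty.

### 4.3 Example: A universal staircase

The transformations constructed for Propositions 3 and 4 depend on $F$. If a step function is allowed, one transformation attains the best order in mean for all problems at once.

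**Proposition 5** *A universal transformation. Let $t_j=\exp(-2^{2^j})$ for $j\ge1$. Let $\phi(t)=-1$ for $t\ge t_1$ and $\phi(t)=-2^{-j}$ for $t_{j+1}\le t<t_j$. Then $\omega_M=2^{1/4}$ for every problem satisfying Condition 1 and every target $\eta\in(0,1)$.*

**Proof.** See Section 6. ■

Each stair takes over from the previous one at a sharply defined power, and each cycle halves the distance to that power. Reaching the next stair takes about as many cycles as all the earlier stairs together, and in the meantime the expected loss barely improves. This is the doubling schedule for contract algorithms. The example establishes sharpness and is not a practical recommendation, since a finite sample of particles would not detect the next stair in advance.

## 5 The mutation (M) phase

The preceding results count cycles. The next one shows that cycles saved reappear in the M phase. Fix $x^*\in X$ and let $u_\ell=E\log(1/\|\tilde x_\ell-x^*\|)$.

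**Proposition 6** *The cost of fewer cycles. Given Condition 1, suppose that $X$ and $p^{(0)}$ are bounded. In cycle $\ell$ let the M phase use a Metropolis–Hastings kernel for $\pi_{r_\ell}$ with proposal $N(x,\Sigma_\ell(x))$, where every $\Sigma_\ell(x)$ has condition number at most $\chi$. Let $R_\ell$ be the reciprocal of its spectral gap. Then for every transformation*
$$\sum_{\ell=1}^{n-1}R_\ell\ \ge\ \frac{(u_n-u_1)^2}{Cn},$$
*where $C$ depends only on $k$, $\chi$ and $\eta$.*

**Proof.** See Section 6. ■

Suppose that $x^*$ is a unique regular solution, so that $u_n$ is proportional to the number of correct digits. If $u_n$ grows linearly in $n$ the bound is of order $u_n$. If $\omega_P>1$ then $n=O(\log u_n)$, and the bound is of order at least $u_n^2/\log u_n$. Superlinear convergence in cycles therefore should not be read as a saving in function evaluations.

## 6 Proofs of propositions

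Write $c=\log(1/\eta)$, $\psi=\log Z$ and $\Delta_\ell=r_\ell-r_{\ell-1}$, and let $E_r$ denote expectation under $\pi_r$. The letter $C$ denotes a positive constant that may change from line to line.

Since $h$ is bounded below, $\psi$ is smooth on $(-\infty,r_c)$, with $\psi(0)=0$ and $\psi''(r)=\operatorname{var}_r(h)$. For $2r'-r\le r_c$,
$$G(r,r'):=-\log RESS(r,r')=\int\big(r'-r-|s-r'|\big)_+\,\psi''(s)\,ds.\tag{3}$$
The case $2r'-r=r_c$ follows by monotone convergence. We call the function multiplying $\psi''$ the *tent* of the step.

**Lemma 1.** *(a) The sequence $r_\ell$ is well defined and increases strictly to $r_c$.*

*(b) If $s_0\le r_n$ and the steps $(s_{i-1},s_i)$ are admissible, then $s_i\le r_{n+i}$ for all $i$.*

*(c) $\Delta_{\ell+1}\ge\Delta_\ell/2$.*

*(d) For each $t$, $\pi_r(q\ge t)$ is nonincreasing in $r$.*

**Proof.** (a) By (3), $G(r,\cdot)$ is nondecreasing and left continuous, and it tends to 0 as $r'\downarrow r$. If $r_c<\infty$ it is infinite for large $r'$.

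Suppose $r_c=\infty$ and fix $t<\sup\phi$. As $r'\to\infty$, the set $\{h\le t\}$ contributes a vanishing share of $E_r\exp[(r'-r)h]$. The Cauchy–Schwarz inequality then gives $\limsup RESS(r,r')\le\pi_r(h>t)$. This bound tends to 0 as $t\uparrow\sup\phi$, because $\phi$ does not attain its supremum and $P_0(q=0)=0$.

In both cases there is a largest admissible $r'$, and it lies in $(r,r_c)$. On compact subsets of $[0,r_c)$ the function $\psi''$ is bounded, so there the steps are bounded below. Hence $r_\ell\to r_c$.

(b) If $s_i\le r_{n+i}<s_{i+1}$, the tent of $(r_{n+i},s_{i+1})$ lies below that of $(s_i,s_{i+1})$, so $r_{n+i+1}\ge s_{i+1}$. The result follows by induction.

(c) The tent of $(r_\ell,r_\ell+\Delta_\ell/2)$ lies below that of $(r_{\ell-1},r_\ell)$.

(d) The derivative in $r$ is the covariance of $1\{q\ge t\}$ and $\phi(q)$, which are oppositely monotone functions of $q$. ■

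### Proposition 1 (Convergence at a finite power)

For $r>0$ we have $Z(r)=r\int_0^\infty t^{-r-1}F(t)\,dt$. Condition 2 gives $r_c=\lambda$ and
$$Z(r)\sim\lambda C_0\Gamma(m)(\lambda-r)^{-m}\quad\text{as }r\uparrow\lambda.$$
By Lemma 1, $r_\ell\to\lambda$. For fixed $v\in(0,1/2)$,
$$G\big(r,r+v(\lambda-r)\big)\to m\log\frac{(1-v)^2}{1-2v}.$$
The limit increases continuously from 0 to $\infty$ with $v$, and equals $c$ when $1-v=1/\omega$. Since $G(r,\cdot)$ is monotone, (a) follows.

For $s>-1$,
$$E_r\,q^{s(\lambda-r)}=Z\big(r-s(\lambda-r)\big)/Z(r)\to(1+s)^{-m},$$
which proves (b). Finally $E_rq=Z(r-1)/Z(r)$, and $Z(r-1)\to Z(\lambda-1)\in(0,\infty)$. This proves (c). The values of the orders follow because $(\lambda-r_\ell)^{1/\ell}\to1/\omega$. ■

### Proposition 2 (Bounds on accuracy)

Put $y_\ell=r_\ell/\Delta_\ell=1+1/\rho_\ell$, so that $2^{z_\ell}=(y_\ell+1)/2$ and
$$2^{z_\ell}\le y_\ell\le2\cdot2^{z_\ell}.$$
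We have $y_1=1$. By Lemma 1(c), $y_{\ell+1}=1+r_\ell/\Delta_{\ell+1}\le1+2y_\ell$. This proves the first assertion.

On $[r_\ell,r_{\ell+1}]$ the tent of step $\ell+1$ equals $s-r_\ell$. For $\ell\ge1$ the tents of steps $\ell$ and $\ell+1$ sum to at least $\Delta_\ell$ there. By (3),
$$\int_{r_\ell}^{r_{\ell+1}}(s-r_\ell)\psi''(s)\,ds\le c\quad(\ell\ge0),\qquad \int_{r_\ell}^{r_{\ell+1}}\psi''(s)\,ds\le\frac{2c}{\Delta_\ell}\quad(\ell\ge1).$$
Consequently, if $W\ge0$ has Lipschitz constant 1 and $W(0)=0$,
$$\int_0^{r_n}W\psi''\,ds\le cn+2c\sum_{a=1}^{n-1}\frac{W(r_a)}{\Delta_a}.\tag{4}$$

Fix $0<\gamma<\min(\lambda_1,1)$, so that $E_0q^{-\gamma}<\infty$ by Condition 1. The Kullback–Leibler divergence of $\pi_r$ from $P_0$ is $r\psi'(r)-\psi(r)=\int_0^rs\psi''(s)\,ds$. The entropy inequality therefore gives
$$\gamma E_r\log^+(1/q)\le\int_0^rs\psi''(s)\,ds+\log E_0\max(1,q^{-\gamma}).$$
Taking $W(s)=s$ in (4) yields the first bound in (2).

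For the second bound let $\theta=\gamma/(1+\gamma)$. By Hölder's inequality,
$$Z(\theta r)\le\big(E_0[q\exp(rh)]\big)^\theta\,\big(E_0q^{-\gamma}\big)^{1-\theta}.$$
Combining this with Taylor's formula for $\psi$,
$$\log\frac1{E_rq}\le\psi(r)-\frac{\psi(\theta r)}\theta+C=\int_0^r\min(s/\gamma,\,r-s)\,\psi''(s)\,ds+C.$$
Take $r=r_n$ and $W(s)=\min(s,r_n-s)$, so that the last integral is at most $\gamma^{-1}\int_0^{r_n} W\psi''\,ds$. For $a<n$,
$$\frac{W(r_a)}{\Delta_a}=y_a\min\left(1,\frac{r_n}{r_a}-1\right)\le2y_a\left(1-\frac{r_a}{r_n}\right)\le2\sum_{b=a+1}^n\frac{y_a}{y_b}\le4n\,2^{d_n}.$$
Substituting in (4) completes the proof. ■

### Proposition 3(a) (The upper bound)

For $\alpha<1$ put $A=\alpha/(1-\alpha)$. We first check that
$$f(\alpha)=\max_{\tau>1}\frac{\tau-1}{\tau\max(\tau,\,1+A\tau)}.\tag{5}$$
The function $(\tau-1)/\tau^2$ is unimodal with mode 2. The function $(\tau-1)/[\tau(1+A\tau)]$ is unimodal with mode $1+\alpha^{-1/2}>2$. The second is the smaller exactly when $\tau<\tau_0$, where $\tau_0=1/(1-A)$ if $A<1$ and $\tau_0=\infty$ otherwise. The maximum in (5) is thus attained at $2$, at $\tau_0$ or at $1+\alpha^{-1/2}$, according as $\tau_0$ lies below, between or above the two modes. These cases give the three branches of $f$.

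By (2),
$$\log_2\omega_P\le\liminf\bar z_n/n\le1,\qquad\log_2\omega_M\le\liminf d_n/n.\tag{6}$$
Since $f$ is continuous, it suffices to prove the following claim: if $0\le\alpha<1$, $\beta>0$, and $\bar z_n\ge\alpha n$ and $d_n\ge\beta n$ for all large $n$, then $\beta\le f(\alpha)$.

An *excursion* is a maximal run of indices $s<\ell<s'$ at which $z_\ell<\bar z_\ell$. Its height is $z_s$, and its depth is $z_s$ minus the smallest $z_\ell$ in the run. Depth is at most height because $z\ge0$. Since $d_n\to\infty$, every excursion is finite, and infinitely many are deeper than all their predecessors. Number these record excursions $j=1,2,\ldots$, with endpoints $s_j<s_j'$, heights $H_j$ and depths $V_j$. Put $S_j=V_1+\cdots+V_j$.

The total ascent of $z$ up to time $n$ is at most $n-1$, and it equals $z_n$ plus the total descent. By time $s_j'$ the total descent is at least $S_j$. Therefore
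$$s_j'-1\ge H_j+S_j,\qquad s_{j+1}\ge H_{j+1}+S_j.$$
At $n=s_j'-1$ we have $\bar z_n=H_j$, so $H_j\ge AS_j$ for large $j$. At $n=s_{j+1}$ we have $d_n=V_j$. Using also $H_{j+1}\ge V_{j+1}$,
$$V_j\ge\beta(H_{j+1}+S_j)\ge\beta\max(S_{j+1},\,S_j+AS_{j+1}).$$
Dividing by $S_j$ and writing $\tau_j=S_j/S_{j-1}$,
$$1-1/\tau_j\ge\beta\max(\tau_{j+1},\,1+A\tau_{j+1}).$$
Thus $\tau=\limsup\tau_j$ is finite and satisfies $1-1/\tau\ge\beta\max(\tau,1+A\tau)$. This forces $\tau>1$, and (5) gives $\beta\le f(\alpha)$. ■

### Staircase transformations

All the constructions rest on one lemma. Take $t_1>t_2>\cdots\to0$ and $h_0<h_1<\cdots$. Put $X_0=\{q\ge t_1\}$ and $X_j=\{t_{j+1}\le q<t_j\}$. The *staircase* is the transformation for which $h=h_j$ on $X_j$. For large $j$ define
$$D_j=-\log P_0(X_j),\qquad g_j=h_j-h_{j-1},\qquad\kappa_j=\frac{D_j-D_{j-1}}{g_j},$$
$$\delta_j=\kappa_{j+1}-\kappa_j,\qquad B_j=\delta_jg_j,\qquad B_j'=\delta_jg_{j+1}.$$

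**Lemma 2.** *Suppose that $D_j$ is finite and $\kappa_j>0$ for large $j$, and that $B_j\to\infty$ and $B_j'\to\infty$. Then for the staircase there exist $j_0$ and $C$ such that, for all $j>j_0$,*
$$\pi_{r_\ell}(q\ge t_j)\le C\exp(-B_j/4)\quad\text{whenever}\quad\ell\ge N_j:=\sum_{i=j_0}^{j-1}\log_2B_i'+Cj.$$
*The same holds for some continuous, strictly decreasing $\phi$ with $\phi(t_{j+1})=h_j$ for all $j$.*

**Proof.** Let $T_j(r)=\exp(rh_j-D_j)$, so that $T_j/T_{j-1}=\exp[(r-\kappa_j)g_j]$. For both versions of $\phi$ we use only that $h\le h_j$ on $X_j$ and that, for large $j$,
$$E_0[\exp(rh);X_j]\ge\exp(-1/j)\,T_j(r)\qquad(0\le r\le\kappa_{j+1}).\tag{7}$$
To obtain a continuous version satisfying (7), choose $t_j'<t_j$ so that $\{t_j'<q<t_j\}$ has a sufficiently small share of $P_0(X_j)$. Let $\phi$ stay sufficiently close to $h_j$ on $[t_{j+1},t_j']$ and descend to $h_{j-1}$ on $[t_j',t_j]$.

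*Step 1: Approximating $\psi$.* Choose $j_0$ with $B_i,B_i'\ge1$ for $i\ge j_0$. Let $j>j_0$ and $r\in[\kappa_j,\kappa_{j+1}]$. Then
$$T_{i-1}/T_i\le\exp(-B_i)\quad(j_0<i<j),\qquad T_{i+1}/T_i\le\exp(-B_i')\quad(i>j).$$
The stairs below $j_0$ contribute at most $\exp(D_{j_0})T_{j_0}$ to $Z(r)$. Hence the stairs below $j$ contribute at most $CT_{j-1}$, and those above $j$ at most $2T_{j+1}$.

Define $\psi_0(r)=rh_j-D_j$ on $[\kappa_j,\kappa_{j+1}]$. This function is continuous and piecewise linear. For large $j$ the difference $\zeta=\psi-\psi_0$ satisfies
$$-1/j\le\zeta(r)\le C\exp[-(r-\kappa_j)g_j]+C\exp[-(\kappa_{j+1}-r)g_{j+1}].\tag{8}$$

*Step 2: Moving between kinks.* By (8) we can fix $K$ so that, for large $j$, $|\zeta|\le c/4$ on
$$I_j=[\kappa_j+K/g_j,\ \kappa_{j+1}-K/g_{j+1}].$$
Since $\psi_0$ is linear on $I_j$, a step from any point of $I_j$ halfway to its right end has $G\le c$. Starting from the left end, $\lceil\log_2B_j'\rceil$ such steps bring the power within $(K+1)/g_{j+1}$ of $\kappa_{j+1}$.

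The first of these steps reaches the midpoint of $I_j$, which for large $j$ exceeds $\kappa_j+\delta_j/4$. At that power, by Step 1 and (7),
$$\pi_r(q\ge t_j)\le CT_{j-1}/T_j\le C\exp(-B_j/4).\tag{9}$$

*Step 3: Crossing a kink.* Let $|r-\kappa_j|\le(K+2)/g_j$ and $s=\pm1/g_j$. For large $j$ both $r$ and $r+s$ lie in $[\kappa_{j-1},\kappa_{j+1}]$, because $B_{j-1}'\to\infty$ and $B_j\to\infty$. On that interval $\zeta$ is bounded and the slopes of $\psi_0$ are $h_{j-1}$ and $h_j$. Therefore
$$\log E_r\exp[s(h-h_j)]=\psi(r+s)-\psi(r)-sh_j\le C,$$
and so
$$\psi''(r)\le2g_j^2\,E_r\cosh[(h-h_j)/g_j]\le Cg_j^2.$$
By (3), steps of length $c'/g_j$ are admissible in this region for a fixed $c'\in(0,1]$. A bounded number of them lead from $\kappa_j-(K+1)/g_j$ to the left end of $I_j$.

*Step 4: Conclusion.* By Lemma 1(a) the sequence $r_\ell$ passes the left end of any fixed $I_j$ in finitely many cycles. By Lemma 1(b) it then keeps pace with the steps described above, so it has passed the midpoint of $I_j$ once $\ell\ge N_j$. By Lemma 1(d), inequality (9) persists at all larger powers. ■

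### Proposition 3(b) (Attaining the frontier)

Take $t_j=\exp(-2^{j^2})$. For large $j$, Condition 1 gives $t_j^{\lambda_2}/2\le P_0(X_j)\le t_j^{\lambda_1}$. Hence $D_j-D_{j-1}$ lies between two constant multiples of $2^{j^2}$.

Choose numbers $b_j\in[\sqrt j,\,j^2]$ and set $\varepsilon_j=2^{b_j-j^2}$. When $b_j=j^2$, any $\varepsilon_j\ge1$ may be used instead. Starting from $\kappa_j=1$ at a large index, let $\kappa_{j+1}=(1+\varepsilon_j)\kappa_j$, and define the heights by $g_j=(D_j-D_{j-1})/\kappa_j$. Then
$$B_j=\varepsilon_j(D_j-D_{j-1})\ge2^{b_j}/C,$$
$$\log_2B_j'=\log_2\left[\frac{\varepsilon_j}{1+\varepsilon_j}(D_{j+1}-D_j)\right]=b_j+2j+O(1).$$
Lemma 2 provides a continuous, strictly decreasing transformation with
$$N_j\le j^2+\sum_{i<j}b_i+O(j).\tag{10}$$
Since $q$ is bounded and $t_j\le\exp(-2^{b_j})$, for all $\ell\ge N_j$ we have
$$P[q(\tilde x_\ell)\ge t_j]\le C\exp(-2^{b_j}/C),\qquad E\,q(\tilde x_\ell)\le C\exp(-2^{b_j}/C).\tag{11}$$

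For $\alpha=1$ take $b_j=\sqrt j$ for all $j$. If $N_j\le\ell<N_{j+1}$ then $\ell\le(1+o(1))j^2$, so (11) gives $\omega_P\ge2$.

For $\alpha<1$ let $\tau$ attain the maximum in (5). Put $\sigma=\tau/(\tau-1)$ and $H=\max(1,A\sigma)$. For large $i$ let $j_i=\lceil(H\tau^i)^{1/2}\rceil$ and $b_{j_i}=j_i^2/H$. Take $b_j=\sqrt j$ at all other indices.

Suppose $N_j\le\ell<N_{j+1}$ with $j_i\le j<j_{i+1}$. By (10),
$$\ell\le(1+o(1))(j^2+\sigma\tau^i),\qquad H\tau^i\le j^2\le H\tau^{i+1}.$$
The first bound in (11), applied at index $j$, gives
$$\log_2\omega_P\ge\frac H{H+\sigma}\ge\alpha.$$
The second, applied at index $j_i$, gives
$$\log_2\omega_M\ge\frac1{H\tau+\sigma}=\frac{\tau-1}{\tau\max(\tau,1+A\tau)}=f(\alpha).\qquad■$$

### Proposition 4 (Kernels integrable at all powers)

If $r_c=\infty$ then $r_\ell\to\infty$, so $\sum_{\ell\ge2}\rho_\ell=\infty$. Hence $\rho_n\ge n^{-2}$, and thus $z_n\le2\log_2n$, for infinitely many $n$. For such $n$ put $n'=n+\lfloor\bar z_n-z_n\rfloor$. Since $z$ rises by at most 1 per cycle, $\bar z_{n'}=\bar z_n\le n$. It follows that
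$$n'\ge2\bar z_{n'}-2\log_2n'-1,$$
and (6) gives $\omega_P\le\sqrt2$.

To attain this value use the preceding construction with indices $j_i$ such that $j_{i+1}/j_i\to\infty$. Take $b_{j_i}=j_i^2$, and $b_j=\sqrt j$ otherwise. For $N_j\le\ell<N_{j+1}$ and $j_i\le j<j_{i+1}$, (10) gives
$$\ell\le(1+o(1))(j^2+j_i^2)\le(2+o(1))j^2.$$
By (11), $\omega_P\ge\sqrt2$. To attain $\omega_M=2^{1/4}$ use the construction with $\alpha=0$, for which $\tau=2$, $H=1$ and again $b_{j_i}=j_i^2$.

In both cases $\varepsilon_{j_i}\ge1$ is free. Choose it so large that $\kappa_{j_i+1}\ge2^iD_{j_{i+1}}$. Then
$$\sum_{j_i<j\le j_{i+1}}g_j\le D_{j_{i+1}}/\kappa_{j_i+1}\le2^{-i}.$$
So $\phi$ is bounded above and $r_c=\infty$. On $[t_1,\infty)$ it can be taken bounded below. ■

### Proposition 5 (A universal transformation)

Here $g_j=2^{-j}$. By Condition 1, for large $j$ the difference $D_j-D_{j-1}$ lies between two constant multiples of $2^{2^j}$. Hence $\kappa_{j+1}/\kappa_j\to\infty$ and $\delta_j\sim\kappa_{j+1}$, so that $\log_2B_j$ and $\log_2B_j'$ both equal $2^{j+1}+O(1)$.

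Lemma 2 applies with $N_j=2^{j+1}+O(j)$. For $N_j\le\ell<N_{j+1}$,
$$E\,q(\tilde x_\ell)\le t_j+C\exp(-B_j/4)\le C\exp(-2^{2^j}),\qquad\ell\le4\cdot2^j+O(j).$$
Thus $\omega_M\ge2^{1/4}$, and Proposition 3(a) gives equality. ■

### Proposition 6 (The cost of fewer cycles)

Let $U(x)=\log(1/\|x-x^*\|)$. This function has all moments under $P_0$. Since $r_\ell<r_c$, Hölder's inequality shows that it has finite variance under $\pi_{r_\ell}$.

We bound the inward moves of the proposal, as is done for isotropic direct search by Jägersküpper (2008). Let $d=\|x-x^*\|$. At distances of at least $d/2$ from $x$, the proposal density is at most $Cd^{-k}$, with $C$ depending only on $k$ and $\chi$. So if $x'$ is the next state of the chain,
$$P[U(x')-U(x)>s\mid x]\le C\exp(-ks)\qquad(s\ge\log2).$$
By reversibility, the Dirichlet form of $U$ is
$$\tfrac12E[U(x')-U(x)]^2=E\big[(U(x')-U(x))_+^2\big]\le C.$$
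Hence $\operatorname{var}_{r_\ell}(U)\le CR_\ell$.

Under $\pi_{r_\ell}$ the density ratio $d\pi_{r_{\ell+1}}/d\pi_{r_\ell}$ has variance at most $1/\eta-1$. Therefore
$$(u_{\ell+1}-u_\ell)^2\le(1/\eta-1)\operatorname{var}_{r_\ell}(U)\le CR_\ell.$$
Summing over $\ell$ and applying the Cauchy–Schwarz inequality gives the result. ■
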